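# THE EXACT CONVERGENCE EXPONENT OF THE MODIFIED NEWTON'S ALGORITHM ON SMOOTH CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified Newton's algorithm adds the norm of the gradient to the diagonal of the Hessian and chooses its stepsize by Armijo backtracking. On a smooth convex function it is eventually quadratic if the Hessian is positive definite at the minimizer. We determine its worst-case convergence exponent when this hypothesis is dropped. For every $C^\infty$ convex function on $\mathbb R^n$ with bounded level sets, the error in the function value after $i$ iterations is $O(i^{-\beta})$ for every $\beta<5$. The constant depends on the function and on the dimension. The exponent five cannot be improved: we construct a strictly convex $C^\infty$ function of two variables on which, from suitable starting points, the error is of exact order $i^{-5}(\log i)^{-15}$. The same function serves for every continuous positive semidefinite shift of the Hessian that is bounded by a multiple of the gradient norm. Both results also hold for exact line search over $[0,1]$.

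**AMS Subject Classification:** 90C25, 65K05, 49M15

**Key Words:** Newton's method, Armijo line search, gradient regularization, degenerate minimizer, worst-case rate

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth and convex and has bounded level sets. The Hessian of $f$ may be singular, so Newton's direction need not exist. The *Modified Newton's Algorithm* of Hendrata and Subramanian [8] adds a symmetric matrix $E_i$ to it:

$$x_{i+1}=x_i+\lambda_ip_i,\qquad p_i=-A_i^{-1}\nabla f(x_i),\qquad A_i=\nabla^2f(x_i)+E_i. \tag{1.2}$$

For a fixed $\delta\in(0,1)$, the stepsize $\lambda_i$ is the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ that passes Armijo's test [1],

$$f(x_i+\lambda p_i)\le f(x_i)+\delta\lambda\nabla f(x_i)^Tp_i. \tag{1.3}$$

If $\nabla f(x_i)=0$, the sequence is taken to be constant from then on. The choice recommended in [8] is $E_i=\|\nabla f(x_i)\|I$, which requires no knowledge of any constant of the problem.

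The main theorem of [8] concerns strictly convex functions with Lipschitz Hessian and $\delta<1/2$. It gives global and eventually quadratic convergence, provided that the Hessian is positive definite at the minimizer. For the same kind of shift, Li, Fukushima, Qi and Yamashita [11] obtained quadratic convergence under a local error bound. Without any such condition, R. Polyak [16] proved global convergence of a damped version, with an error $O(i^{-1/4})$ in the function value (see the discussion in [13]).

Faster global rates have been obtained by changing the algorithm. For Lipschitz Hessians, cubic regularization gives $O(i^{-2})$ (Nesterov and B. Polyak [15]), and so does a shift proportional to $\|\nabla f\|^{1/2}$ (Mishchenko [13], Doikov and Nesterov [4]). For Lipschitz third derivatives, Doikov, Mishchenko and Nesterov [3] reach $O(i^{-3})$ by searching over the size of the shift. To our knowledge this is the best previous rate for a regularized Newton method without acceleration and without growth conditions. Hanzely, Abdukhakimov and Takáč [7] obtain rates up to $O(i^{-3})$ for Newton's method with line search, under smoothness conditions measured in the local Hessian norm.

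In this paper we show that on $C^\infty$ convex functions the unchanged algorithm (1.2), (1.3) has a better exponent than these, and we find that exponent.

- In Theorem 3.3 we prove that if $f\in C^r$, $r\ge6$, and $E_i$ is comparable to $\|\nabla f(x_i)\|I$, then the error is $O(i^{-\beta})$ for every $\beta<5(r-1)/(r+2)$. This threshold exceeds three already for $r=6$. For $f\in C^\infty$, every $\beta<5$ is allowed.
- In Theorem 4.1 we construct a $C^\infty$ function on $\mathbb R^2$ for which, from suitable starting points, the error is of order $i^{-5}(\log i)^{-15}$ and the stepsize is of order $1/i$. This function meets all the hypotheses of the main theorem of [8], except that its Hessian is singular at the minimizer. No other continuous positive semidefinite shift of size $O(\|\nabla f\|)$ avoids this behavior.
- In Theorem 5.1 we extend both results to exact line search over $[0,1]$.

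Our constants depend on $n$, unlike those in the rates quoted above. Accelerated second-order schemes attain the exponent five with dimension-free constants (Nesterov [14]), and in fixed dimension cutting plane methods converge linearly. Thus our results concern algorithm (1.2), not the oracle complexity of (1.1). We do not decide whether $\beta=5$ itself is allowed, or whether the threshold for finite $r$ is sharp.

Here is an informal reason for the number five. When the error is $\varepsilon$, a step $v$ lowers $f$ by roughly $\varepsilon\|v\|$ or more. If the step is cut short by the Taylor term of degree $l$, then $\|v\|^l\gtrsim\varepsilon\|v\|$, and this suggests the rate $i^{-(l-1)}$. A heavily damped step starts along a direction of almost zero curvature, so convexity forces $l\geq4$. Our main observation, proved in Section 2, is that in finite dimension the quartic term cannot cut many consecutive steps. The next even degree is six, and a sextic term can cut every step.

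We use the Euclidean norm and write $f_i$ for $f(x_i)$, $f_*$ for $\min f$, and so on. The volume of a set $K$ is $|K|$. The letters $c,C$ denote positive constants that may change from line to line. We write $X\sim Y$ if $X/Y\to1$, and $X\asymp Y$ if $X/Y$ stays between two positive constants. We put

$$R(x,v)=f(x+v)-f(x)-\nabla f(x)^Tv=\int_0^1(1-t)\,v^T\nabla^2f(x+tv)v\,dt. \tag{1.4}$$

Finally, if $\chi$ is of class $C^l$, $l\ge2$, on a compact interval of length $\tau$, then

$$\max|\chi'|\le C_l\left(\tau^{-1}\max|\chi|+\tau^{l-1}\max|\chi^{(l)}|\right). \tag{1.5}$$

This standard inequality follows by scaling from Taylor's theorem and the equivalence of norms on polynomials of degree less than $l$.

## 2. Steps Along Directions of Small Curvature

In this section and the next, $f:\mathbb R^n\to\mathbb R$ is convex and of class $C^r$ for an integer $r\ge6$, and the level set $S=\{x: f(x)\le f(x_0)\}$ is bounded. We fix $M\ge1$ that bounds the derivatives of $f$ of orders $1,\dots,r$ at all points within distance one of $S$.

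We measure the flatness of $f$ near $x$ by a symmetric, truncated version of the sections used in Monge–Ampère theory [6]. Let

$$Q_x(w)=f(x+w)+f(x-w)-2f(x)=\int_{-1}^1(1-|b|)\,w^T\nabla^2f(x+bw)w\,db,$$

$$K(x,\Delta)=\{w:\ Q_x(w)\le\Delta,\ \|w\|^6\le\Delta\}.$$

The set $K(x,\Delta)$ is a symmetric convex body. For $x\in S$ and $0<\Delta\le1$,

$$\{w:\|w\|^2\le\Delta/M\}\subset K(x,\Delta)\subset\{w:\|w\|\le1\}. \tag{2.1}$$

We study how this body changes under a step $v$ that satisfies

$$x\in S,\qquad v^T\nabla^2f(x)v\le\Delta,\qquad\|v\|^6\le\Delta. \tag{2.2}$$

**Lemma 2.1.** *Let $B\subset\mathbb R^l$ be the closed ball of radius two about the origin. Let $h_j\ge0$ be $C^4$ functions on balls about the origin whose radii tend to infinity. Suppose that $\max_Bh_j=1$ and that the fourth derivatives of $h_j$ tend to zero uniformly. Then a subsequence converges in $C^2(B)$ to a polynomial of degree at most two that is nonnegative on $\mathbb R^l$.*

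*Proof.* Let $P_j$ be the cubic Taylor polynomial of $h_j$ at the origin. Then $h_j-P_j\to0$ in $C^2$ on every ball. The $P_j$ are bounded on $B$, so a subsequence converges. The limit is nonnegative on $\mathbb R^l$, and therefore has no cubic part. □

The next lemma says that a step satisfying (2.2) creates no new flat directions.

**Lemma 2.2.** *There exist $L\ge1$ and $\bar\Delta>0$ such that (2.2) and $0<\Delta\le\bar\Delta$ imply*

$$K(x+v,\Delta)\subset L\,K(x,\Delta).$$

*Proof.* By convexity, $Q_x(w/L)\le Q_x(w)/L$. It is therefore enough to show that $Q_x(w)\le L\Delta$ for $w\in K(x+v,\Delta)$. If no $L$ and $\bar\Delta$ have this property, there is a sequence of such quadruples $(x,v,w,\Delta)$ with $\Delta\to0$ and $Q_x(w)/\Delta\to\infty$. We suppress its index and put

$$\phi(a,b)=f(x+av+bw),\qquad N=\max_B\phi_{bb},\qquad h=\phi_{bb}/N.$$

Since $N\ge Q_x(w)$, we have $\Delta/N\to0$. On the ball of radius $\frac12\Delta^{-1/6}$, the fourth partial derivatives of $h$ are bounded by $M\Delta/N$. By Lemma 2.1 we may assume that $h\to P$ in $C^2(B)$, where $P$ is a nonzero, nonnegative polynomial of degree at most two. Moreover,

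$$\int_{-1}^1(1-|b|)h(1,b)\,db=Q_{x+v}(w)/N\to0.$$

Thus $P$ vanishes on the line $a=1$, and so $P=\gamma(1-a)^2$ with $\gamma>0$.

Now add the second derivative of $\phi$ at $(0,1)$ in the direction $(1,1)$ to its second derivative at $(0,-1)$ in the direction $(1,-1)$. By convexity,

$$\begin{aligned}0&\le\frac1N\sum_{\pm}\big(\phi_{aa}\pm2\phi_{ab}+\phi_{bb}\big)(0,\pm1)\\&=\frac{2\phi_{aa}(0,0)}N+\int_{-1}^1(1-|b|)h_{aa}(0,b)\,db+2\int_{-1}^1h_a(0,b)\,db+h(0,1)+h(0,-1).\end{aligned}$$

By (2.2), $0\le\phi_{aa}(0,0)\le\Delta$. Hence the right side tends to $2\gamma-8\gamma+2\gamma<0$, a contradiction. □

If $f$ bends appreciably along the step, some flatness is used up.

**Lemma 2.3.** *After decreasing $\bar\Delta$, there is a constant $C$ such that (2.2), $0<\Delta\le\bar\Delta$ and $R(x,2v)>0$ imply*

$$|K(x+v,\Delta)|\le C\min\left\{1,\Big(\frac{\Delta}{R(x,2v)}\Big)^{1/4}\right\}|K(x,\Delta)|. \tag{2.3}$$

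*Proof.* By Lemma 2.2 the ratio of the two volumes is at most $L^n$. Put

$$h(a)=v^T\nabla^2f(x+av)v,\qquad N=\max_{|a|\le2}h(a),\qquad\theta=\Delta/N.$$

By (1.4), $R(x,2v)\le2N$, so it remains to bound the ratio by $C\theta^{1/4}$.

Along any sequence with $\Delta\to0$ and $\theta\to0$, Lemma 2.1 applies to $h/N$. Every limit vanishes at $0$ and has maximum one on $[-2,2]$, so it equals $a^2/4$. Consequently there is $\eta\in(0,1/144]$ such that $\Delta,\theta\le\eta$ imply

$$|h''|\le N\ \text{ on }[-2,2],\qquad h\ge N/32\ \text{ on }[\tfrac12,\tfrac32].$$

We take $\bar\Delta\le\eta$. If $\theta>\eta$, the bound $L^n$ suffices, so assume $\theta\le\eta$. For $0\le t\le\frac12$,

$$Q_x(tv)=\int_{-t}^t(t-|a|)h(a)\,da\le\Delta t^2+\frac{Nt^4}{12},\qquad Q_{x+v}(tv)\ge\frac{Nt^2}{32}.$$

It follows that

$$\theta^{1/4}v\in K(x,\Delta),\qquad6\theta^{1/2}v\notin K(x+v,\Delta). \tag{2.4}$$

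For a symmetric convex body $K$, let $\ell(K)$ be the length of $K\cap\mathbb Rv$. Let $\pi(K)$ be the $(n-1)$-dimensional volume of its projection on $v^\perp$, with $\pi(K)=1$ if $n=1$. The length of the chord parallel to $v$ is an even concave function on this projection. Hence

$$\ell(K)\pi(K)/n\le|K|\le\ell(K)\pi(K).$$

In passing from $K(x,\Delta)$ to $K(x+v,\Delta)$, the quantity $\ell$ is multiplied by at most $6\theta^{1/4}$, by (2.4). The quantity $\pi$ is multiplied by at most $L^{n-1}$, by Lemma 2.2. The ratio of the volumes is thus at most $6nL^{n-1}\theta^{1/4}$. □

Different steps may act at very different scales $\Delta$. We therefore follow several scales at once.

**Theorem 2.4.** *Let $0<\kappa\le1$ and $0<\delta<1$. There is an integer $m=m(n,\kappa)$ with the following property. For all sufficiently small $\sigma>0$, there are no points $z_0,\dots,z_m\in S$ and numbers $d_0,\dots,d_{m-1}\in[\sigma^{11},\sigma]$ such that every step $v_i=z_{i+1}-z_i$ satisfies:*

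1. *$v_i^T\nabla^2f(z_i)v_i\le\sigma^\kappa d_i$ and $\|v_i\|^6\le\sigma^\kappa d_i$.*
2. *$R(z_i,2v_i)\ge(1-\delta)d_i$.*

*Proof.* Let $J=\lceil22/\kappa\rceil$ and $T=1+128n/\kappa$. For $0\le l\le J$ put

$$\Delta_l=\sigma^{12-l\kappa/2},\qquad V_l(x)=\frac{\log|K(x,\Delta_l)|}{\log(1/\sigma)},$$

and let $W=\sum_{l=0}^JT^lV_l$. We have $\sigma\le\Delta_J\le\sigma^{1/2}$. For small $\sigma$, all $\Delta_l$ are therefore at most $\bar\Delta$, and (2.1) gives $-7n\le V_l\le n$ on $S$.

Consider a step that satisfies conditions 1 and 2. Since $\sigma^{12}\le\sigma^\kappa d_i\le\sigma$, there is an index $j\in\{0,\dots,J\}$ with

$$\sigma^\kappa d_i\le\Delta_j\le\sigma^{\kappa/2}d_i.$$

Lemma 2.3 applies at every scale $\Delta_l$ with $l\ge j$. It shows that $V_j$ decreases by at least $\kappa/8-o(1)$, and that each $V_l$ with $l>j$ increases by at most $o(1)$. These errors are uniform as $\sigma\to0$. Each $V_l$ with $l<j$ increases by at most $8n$, and

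$$8n\sum_{l<j}T^l\le\frac{8nT^j}{T-1}=\frac{\kappa T^j}{16}.$$

Hence the step lowers $W$ by at least $\kappa T^j/16-o(1)\ge\kappa/32$. The oscillation of $W$ on $S$ is at most $8n\sum_lT^l$. Any integer $m>256n\kappa^{-1}\sum_lT^l$ thus has the required property. □

## 3. Rate of Convergence of the Modified Newton's Algorithm

We now consider (1.2), (1.3) with symmetric matrices $E_i$ that satisfy

$$c_1\|\nabla f_i\|I\preceq E_i\preceq c_2\|\nabla f_i\|I \tag{3.1}$$

for some constants $0<c_1\le c_2$. We assume that no gradient vanishes, since otherwise there is nothing to prove. All iterates lie in $S$. Put

$$g_i=\|\nabla f_i\|,\qquad\nu_i=\nabla f_i^TA_i^{-1}\nabla f_i,\qquad v_i=\lambda_ip_i,\qquad d_i=-\nabla f_i^Tv_i=\lambda_i\nu_i.$$

**Lemma 3.1.** *There is $c>0$ such that $g_i\nu_i\ge c\,(f_i-f_*)^{2+1/(r-1)}$ for all $i$.*

*Proof.* Let $x^*$ be a minimizer, $e=x_i-x^*$, $b=\nabla f_i^Te$, and let $D$ be the diameter of $S$. Then

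$$f_i-f_*\le b\le Dg_i\le DM.$$

The function $\chi(t)=\nabla f(x^*+te)^Te$ takes values in $[0,b]$ on $[0,1]$, and $|\chi^{(r-1)}|\le MD^r$ there. Apply (1.5) on $[1-\tau,1]$ with $l=r-1$ and $\tau=(b/(DM))^{1/(r-1)}$. This gives

$$e^T\nabla^2f_i\,e=\chi'(1)\le Cb^{1-1/(r-1)}\le Cg_ib^{-1/(r-1)}.$$

Also $e^TE_ie\le c_2D^2g_i\le Cg_ib^{-1/(r-1)}$. By the Cauchy–Schwarz inequality,

$$b^2\le\nu_i\,e^TA_ie\le Cg_i\nu_ib^{-1/(r-1)},$$

which proves the lemma. □

The next lemma rests on Glaeser's inequality [5]. Bounds of this kind on the third derivative of a convex function are also central in [3].

**Lemma 3.2.** *There is a constant $C$ such that for all $i$,*

$$g_{i+1}\le(1-\lambda_i+c_2\|v_i\|)\,g_i+C\|v_i\|\sqrt{d_i}. \tag{3.2}$$

*Proof.* Let $h(z)=v_i^T\nabla^2f(z)v_i\ge0$. By Taylor's theorem and $A_iv_i=-\lambda_i\nabla f_i$,

$$\nabla f_{i+1}=(1-\lambda_i)\nabla f_i-E_iv_i+\int_0^1(1-t)\nabla h(x_i+tv_i)\,dt.$$

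For $z\in S$ and $0\le\tau\le1$, nonnegativity of $h$ gives

$$0\le h(z)-\tau\|\nabla h(z)\|+\tfrac12M\|v_i\|^2\tau^2.$$

Taking $\tau^2=h(z)/(M\|v_i\|^2)\le1$, we obtain $\|\nabla h(z)\|\le C\|v_i\|\sqrt{h(z)}$. This also holds if $h(z)=0$, since $z$ then minimizes $h$.

By the Cauchy–Schwarz inequality and (1.4), the integral above has norm at most $C\|v_i\|R(x_i,v_i)^{1/2}$. Finally, $R(x_i,v_i)=f_{i+1}-f_i+d_i\le d_i$. □

We can now prove the upper bound. As in [13], we separate the iterations that reduce the function from those that reduce the gradient. The line search produces a third kind, which does neither to a useful extent. These are controlled by Theorem 2.4.

**Theorem 3.3.** *Let $f:\mathbb R^n\to\mathbb R$ be convex. Suppose that the following conditions hold:*

1. *$f\in C^r(\mathbb R^n)$ for an integer $r\ge6$, and $S=\{x:f(x)\le f(x_0)\}$ is bounded.*
2. *The sequence $\{x_i\}$ is generated by (1.2), (1.3), where $0<\delta<1$ and the symmetric matrices $E_i$ satisfy (3.1).*

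*Then for every $\beta$ with $0<\beta<5(r-1)/(r+2)$ there is a constant $C$, depending on $n,r,f,S,\delta,c_1,c_2$ and $\beta$, such that*

$$f_i-f_*\le C\,i^{-\beta},\qquad i\ge1.$$

*In particular, if $f\in C^\infty(\mathbb R^n)$, this holds for every $\beta\in(0,5)$.*

*Proof.* Put $\alpha=(r+2)/(5(r-1))$ and fix $\kappa\in(0,1]$ with $\alpha+\kappa\le1/\beta$. For $\varepsilon>0$ let

$$\mathcal I(\varepsilon)=\{i:\ \varepsilon<f_i-f_*\le2\varepsilon\}.$$

This is a set of consecutive integers. We shall bound its size, with constants independent of $\varepsilon$.

Define $\sigma>0$ by $\sigma^{10}=c_0\varepsilon^{2+1/(r-1)}$. By Lemma 3.1 we can fix $c_0>0$ so that $\min\{1,c_1\}\,g_i\nu_i\ge\sigma^{10}$ on $\mathcal I(\varepsilon)$. Since $v_i^TA_iv_i=\lambda_id_i=d_i^2/\nu_i$, every $i\in\mathcal I(\varepsilon)$ satisfies

$$v_i^T\nabla^2f_i\,v_i\le\lambda_id_i,\qquad\|v_i\|\le\sigma^{-5}d_i,\qquad\lambda_i\le\sigma^{-10}d_ig_i. \tag{3.3}$$

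Besides $0<\lambda_i\le1$, we use only two properties of the line search:

$$\lambda_i<1\ \Longrightarrow\ R(x_i,2v_i)\ge(1-\delta)d_i, \tag{3.4}$$

$$f_i-f_{i+1}\ge c\min\{d_i,\sigma^6\}. \tag{3.5}$$

The first holds because $2\lambda_i$ fails (1.3), and the second because $\lambda_i$ passes it.

We begin with a crude lower bound on $d_i$. If $\lambda_i=1$, then (3.3) gives $d_i\ge\sigma^{10}/M$. If $\|v_i\|>\frac12$, it gives $d_i>\sigma^5/2$. In the remaining case,

$$(1-\delta)d_i\le R(x_i,2v_i)\le2M\|v_i\|^2\le2M\sigma^{-10}d_i^2.$$

Thus $d_i\ge c\min\{\sigma^5,\sigma^{10}\}$ in all cases. By (3.5), the size of $\mathcal I(\varepsilon)$ is bounded when $\varepsilon$ is bounded away from zero. From now on $\varepsilon$ is small, so that in particular $d_i\ge\sigma^{11}$.

Call $i\in\mathcal I(\varepsilon)$ *good* if $d_i>\sigma^{6+2\kappa}$, and *poor* otherwise. By (3.5) there are at most $C\varepsilon\sigma^{-6-2\kappa}$ good indices. For a poor index, (3.3) gives

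$$\|v_i\|\le\sigma^{1+2\kappa},\qquad\|v_i\|^6\le\sigma^{-30}d_i^6\le\sigma^{10\kappa}d_i. \tag{3.6}$$

By (3.3), (3.4) and (3.6), a poor step with $\lambda_i<\sigma^\kappa$ satisfies conditions 1 and 2 of Theorem 2.4. Hence *among any $m$ consecutive poor indices there is one with $\lambda_i\ge\sigma^\kappa$.*

Put $G_i=g_i+\sigma^4$. For a poor index, (3.2) and (3.6) give

$$G_{i+1}\le G_i-\lambda_ig_i+c_2\sigma^{1+2\kappa}g_i+C\sigma^{4+3\kappa}\le(1+C\sigma^{2\kappa})G_i-\lambda_ig_i.$$

If in addition $\lambda_i\ge\sigma^\kappa$, the last inequality in (3.3) gives $g_i\ge\sigma^{4-\kappa}\ge\sigma^4$. In that case $\lambda_ig_i\ge\frac12\sigma^\kappa G_i$. Therefore $m$ consecutive poor steps multiply $G_i$ by at most

$$\exp\big(Cm\sigma^{2\kappa}-\tfrac12\sigma^\kappa\big)\le\exp\big(-\tfrac14\sigma^\kappa\big).$$

But $\sigma^4\le G_i\le M+1$ for all $i$. A run of consecutive poor indices thus has length at most $C\sigma^{-\kappa}\log(1/\sigma)\le C\sigma^{-2\kappa}$.

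The maximal runs are separated by good indices. Also $\varepsilon\sigma^{-6}=c_0^{-3/5}\varepsilon^{-\alpha}$ and $\sigma^4\ge c\varepsilon$. We conclude that

$$\#\mathcal I(\varepsilon)\le C\sigma^{-2\kappa}\big(1+\varepsilon\sigma^{-6-2\kappa}\big)\le C\varepsilon^{-\alpha-\kappa}\le C\varepsilon^{-1/\beta}.$$

Summing over $\varepsilon,2\varepsilon,4\varepsilon,\dots$ shows that at most $C\varepsilon^{-1/\beta}$ indices satisfy $f_i-f_*>\varepsilon$. Since $\{f_i\}$ is decreasing, the theorem follows. □

## 4. A Function on Which the Exponent Is Attained

In this section points of the plane are written $z=(x,y)$, and the iterates are $z_i=(x_i,y_i)$.

**Theorem 4.1.** *There is a strictly convex $f\in C^\infty(\mathbb R^2)$ with bounded level sets and minimizer $0$, whose Hessian is positive definite at every $z\ne0$, and which has the following property. Suppose that:*

1. *$0<\delta<1$ and $c_2\ge0$.*
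2. *$E(z)$ is a continuous symmetric matrix function with $0\preceq E(z)\preceq c_2\|\nabla f(z)\|I$.*

*Then every neighborhood of $0$ contains a point $z_0$ from which (1.2), (1.3), with $E_i=E(z_i)$, generates a sequence satisfying, as $i\to\infty$,*

$$f(z_i)-f_*\asymp\frac1{i^5(\log i)^{15}},\qquad\lambda_i\asymp\frac1i,\qquad\|z_i\|\sim\frac1{\log i}. \tag{4.1}$$

The theorem covers both $E=\|\nabla f\|I$ and the ordinary damped Newton's algorithm, $E=0$. Oscillating trajectories have been used to make Newton's method with line search fail by Mascarenhas [12] and by Jarre and Toint [9]; see Bolte and Pauwels [2] for other smooth convex counterexamples. Here the iterates alternate between two curves that meet at the minimizer, and along these curves the Hessian is nearly singular.

### 4.1. The Function

Let $\psi(u)=u^6-5u^4+15u^2$. Then

$$\psi''(u)=30(u^2-1)^2,\qquad\psi'(1)=16,\qquad\psi(\pm1)=11,\qquad\psi(\pm3)=459.$$

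For $y>0$ define

$$s(y)=e^{-1/y},\quad a(y)=16(1+y^2)s^5,\quad F(y)=\int_0^y\sqrt t\,a(t)\,dt,\quad q(y)=\frac{(a')^2}{F''}+a.$$

We have $F''=\sqrt y\,a'+a/(2\sqrt y)>0$. As $y\to0$,

$$a'\sim5y^{-2}a,\qquad F''\sim5y^{-3/2}a,\qquad F\sim\tfrac15y^{5/2}a. \tag{4.2}$$

Each of $a$, $F'$, $q$ is $s^5$ times a rational function of $\sqrt y$ with no poles in $y>0$. Hence $s,a,F,q$ extend to even $C^\infty$ functions that vanish to infinite order at $y=0$. Put

$$\Phi(x,y)=F(y)+(1+y^2)\big(x^6-5s^2x^4+15s^4x^2\big)+\tfrac12q(y)x^2. \tag{4.3}$$

For $y\ne0$ and $u=x/s$, the middle term equals $as\,\psi(u)/16$. Below, $\tilde O(X)$ denotes a quantity bounded in absolute value by $Cy^{-C}X$ for small $y>0$.

**Lemma 4.2.** *The Hessian of $\Phi$ is positive definite in a punctured neighborhood of the origin.*

*Proof.* On $y=0$ the Hessian is $\mathrm{diag}(30x^4,2x^6)$. By symmetry we may assume that $x\ge0$ and that $y>0$ is small.

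First let $u\le y^{-3}$, and put $e=s^5(u-1)^2+s^6$. We have

$$\Phi_x=\frac a{16}\psi'(u)+qx,\qquad\Phi_{xy}=\frac{a'}{16}\psi'(u)-\frac a{16y^2}u\psi''(u)+q'x.$$

The polynomials $\psi'-16$ and $\psi''$ are divisible by $(u-1)^2$. Therefore

$$\begin{aligned}&\Phi_x=a+\tilde O(e),\qquad\Phi_y=\sqrt y\,a+\tilde O(s^6),\\&\Phi_{xy}=a'+\tilde O(e),\qquad\Phi_{yy}=F''+\tilde O(s^6),\\&\Phi_{xx}=30(1+y^2)s^4(u^2-1)^2+q.\end{aligned} \tag{4.4}$$

Thus $\Phi_{yy}>0$ and, by the definition of $q$,

$$\Phi_{xx}-\Phi_{xy}^2/\Phi_{yy}=30(1+y^2)s^4(u^2-1)^2+a+\tilde O(e)>0.$$

Now let $u>y^{-3}$, that is, $s<y^3x$. The $j$-th derivative of $s^k$ is $O(y^{-2j}s^k)$, and $q',q''$ are $\tilde O(s^5)$, hence $\tilde O(sx^4)$. From (4.3),

$$\Phi_{xx}\ge29x^4,\qquad\Phi_{yy}=F''+(2+O(y^2))x^6\ge x^6,\qquad\Phi_{xy}=O(yx^5).$$

The Hessian is again positive definite. □

Choose $r_0>0$ so that the conclusion of Lemma 4.2 holds for $0<\|z\|\le3r_0$. Let $\chi$ be a smooth radial function equal to one for $\|z\|\le2r_0$ and to zero for $\|z\|\ge3r_0$. Let $\Theta$ be smooth and convex, with $\Theta(t)=0$ for $t\le r_0^2$ and $\Theta'(t)>0$ for $t>r_0^2$. Define

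$$f(z)=\chi(z)\Phi(z)+N\,\Theta(\|z\|^2).$$

The Hessian of $\Theta(\|z\|^2)$ is at least $2\Theta'(\|z\|^2)I$. For a sufficiently large constant $N$, the Hessian of $f$ is therefore positive definite at every $z\ne0$. This $f$ is strictly convex, has bounded level sets, and has minimum $f(0)=0$. It equals $\Phi$ for $\|z\|\le r_0$.

### 4.2. One Step of the Algorithm

Fix $\delta$ and $E$ as in Theorem 4.1, and write $A=\nabla^2f+E$ and $p=-A^{-1}\nabla f$. For a small $\bar y>0$ let

$$\Omega=\{(x,y):\ 0<y\le2\bar y,\ \ 1\le|x|/s(y)\le1+s(y)^{1/3}\}.$$

This set consists of two thin strips. Consider $z,\hat z\in\Omega$ with $x\hat x<0$ and $\hat y\le\bar y$, together with a stepsize $\lambda$. Define $\tau$ and $w$ by

$$\lambda=5\tau\,\hat y^{-5/2}s(\hat y),\qquad y=\hat y+w\,\hat y^{-1/2}s(\hat y). \tag{4.5}$$

We call $z$ a *predecessor* of $\hat z$ if $\hat z=z+\lambda p(z)$ for some $\lambda\in\{1,\frac12,\frac14,\dots\}$ such that

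$$4\le(1-\delta)\tau\le8,\qquad\tau-3\le w\le\tau-1. \tag{4.6}$$

We shall use the Poincaré–Miranda theorem [10]: a continuous map from a box in $\mathbb R^l$ to $\mathbb R^l$ has a zero if, for each $j$, its $j$-th component is positive on one of the two faces orthogonal to the $j$-th axis and negative on the other.

**Lemma 4.3.** *For all sufficiently small $\bar y$:*

1. *Every $\hat z\in\Omega$ with $\hat y\le\bar y$ has a predecessor.*
2. *If $z$ is a predecessor of $\hat z$, then $\hat y<y\le2\hat y$, and one iteration of (1.2), (1.3) takes $z$ to $\hat z$.*

*Proof.* The function $f$ is even in $x$, and the hypotheses on $E$ are invariant under reflection. We may thus assume that $x>0>\hat x$. All estimates below are for $\hat y\to0$, and they are uniform when $\tau,w$ range over a fixed compact subset of $(0,\infty)$. The functions $s,a,F$ are evaluated at $y$.

In $\Omega$ the quantity $e$ in (4.4) is $O(s^{17/3})$. Hence $\|\nabla f\|\sim a$, the entries of $E$ are $O(a)$, and

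$$A_{12}=a'+O(a)=a'\big(1+O(y^2)\big),\qquad A_{22}=F''+O(a)=F''\big(1+O(y^{3/2})\big).$$

Since $(a')^2/F''\sim5y^{-5/2}a$, we obtain

$$H:=A_{11}-A_{12}^2/A_{22}=30(1+y^2)s^4(u^2-1)^2+O(a/y). \tag{4.7}$$

Since $F''-\sqrt y\,a'=a/(2\sqrt y)$, we also obtain

$$\Gamma:=f_x-\frac{A_{12}}{A_{22}}f_y=\frac{a^2/(2\sqrt y)+O(a^2)}{A_{22}}\sim\frac{ay}{10}. \tag{4.8}$$

Let $v=(v_1,v_2)=\hat z-z$. By elimination, the system $Av=-\lambda\nabla f(z)$ is equivalent to $\rho_1=\rho_2=0$, where

$$\rho_1=Hv_1+\lambda\Gamma,\qquad\rho_2=A_{12}v_1+A_{22}v_2+\lambda f_y.$$

By (4.5), $1/\hat y-1/y\to0$. Therefore $y\sim\hat y$ and $s\sim s(\hat y)$, and in particular $\hat y<y\le2\hat y$. It follows that

$$v_1\sim-2s,\qquad v_2\sim-ws/\sqrt y,\qquad\lambda\Gamma\sim\tfrac12\tau y^{-3/2}as, \tag{4.9}$$

$$\rho_2=sa'\big(\tau-2-w+o(1)\big). \tag{4.10}$$

To prove part 1, fix $\hat z$ and choose a power $\lambda$ of $\frac12$ with $4\le(1-\delta)\tau\le8$. For small $\bar y$ we have $\lambda<1$. For $(\xi,w)\in[0,1]\times[\tau-3,\tau-1]$, define $y$ by (4.5) and put $x=s(1+\xi s^{1/3})$. Then $z\in\Omega$, and $\rho_1,\rho_2$ are continuous functions of $(\xi,w)$.

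- At $\xi=0$, (4.7) gives $Hv_1=O(as/y)$, so $\rho_1>0$ by (4.9).
- At $\xi=1$, (4.7) gives $H\ge s^{14/3}$, while $\lambda\Gamma=\tilde O(s^6)$. Hence $\rho_1<0$.
- By (4.10), $\rho_2>0$ at $w=\tau-3$ and $\rho_2<0$ at $w=\tau-1$.

The Poincaré–Miranda theorem gives a common zero, and hence a predecessor.

For part 2 it remains to show that backtracking selects $\lambda$. For $t\in\{1,2\}$, the $u$-coordinate of $z+tv$ is $1-2t+o(1)$. The last term of (4.3) is $\tilde O(s^7)$ at these points and at $z$. By (4.3), (4.4) and (4.9),

$$f(z+tv)-f(z)=as\left(\frac{\psi(1-2t)-11}{16}-tw+o(1)\right),$$

$$\nabla f(z)^Tv=-as\big(2+w+o(1)\big).$$

Put $\theta=(1-\delta)(2+w)$. By (4.6), $3\le\theta\le9$. Therefore

$$f(z+tv)-f(z)-\delta t\nabla f(z)^Tv=\begin{cases}as\,(2-\theta+o(1))<0,&t=1,\\ as\,(32-2\theta+o(1))>0,&t=2.\end{cases}$$

The left side is convex in $t$ and vanishes at $t=0$, so it is positive for all $t\ge2$. Thus $\lambda$ passes (1.3), and every larger trial stepsize fails. □

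### 4.3. The Trajectory

*Proof of Theorem 4.1.* Let $k$ be a positive integer. Start at a point of $\Omega$ of height $y=2^{-k}\bar y$, and take successive predecessors until the height exceeds $\bar y$. Since $w\ge1$, each of these steps raises the height by at least $s(2^{-k}\bar y)$, so the process ends. Each step at most doubles the height, so more than $k$ steps are needed.

Reversing the order, we obtain points $z_0^k,\dots,z_k^k\in\Omega$, each a predecessor of the next, with

$$2^{-i}\bar y\le y_i^k\le2\bar y.$$

For fixed $i$, the points $z_i^k$ thus lie in a compact subset of $\Omega$. By a diagonal argument there is a subsequence along which $z_i^k\to z_i$ for every $i$.

On a compact subset of $\Omega$, only finitely many powers of $\frac12$ can satisfy (4.5) and (4.6), and $p$ is continuous. Hence $z_i$ is a predecessor of $z_{i+1}$ for every $i$. By Lemma 4.3, $\{z_i\}$ is the sequence generated by the algorithm from $z_0$. Taking $\bar y$ small places $z_0$ in any prescribed neighborhood of the origin.

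By (4.5) and $w\ge1$, the heights $y_i$ decrease to zero. Let

$$Z(y)=y^{5/2}/s(y),\qquad\text{so that}\qquad Z'(y)\sim-\sqrt y/s(y).$$

The mean value theorem and (4.5) give $Z(y_{i+1})-Z(y_i)\sim w_i$, where $1\le w_i\le8/(1-\delta)$. Hence $Z(y_i)\asymp i$, and taking logarithms gives $1/y_i\sim\log i$. Finally, by (4.2), (4.3) and (4.5),

$$f(z_i)\sim F(y_i)\sim\frac{16\,y_i^{15}}{5\,Z(y_i)^5},\qquad\lambda_i=\frac{5\tau_i}{Z(y_{i+1})},\qquad\|z_i\|\sim y_i.$$

These relations give (4.1). □

## 5. Exact Line Search

One might suspect that the exponent five is a consequence of crude backtracking. The following theorem shows that minimizing along the search direction gives the same exponent.

**Theorem 5.1.** *Theorems 3.3 and 4.1 remain true if (1.3) is replaced by the requirement that $\lambda_i$ minimize $f(x_i+\lambda p_i)$ over $0\le\lambda\le1$.*

*Proof.* We first consider Theorem 3.3. Lemmas 3.1 and 3.2 and the inequalities (3.3) use only $0<\lambda_i\le1$ and $f_{i+1}\le f_i$. It is therefore enough to verify (3.4) and (3.5).

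If $\lambda_i<1$, then by convexity $\lambda_i$ minimizes $f$ along the whole line. Hence $f(x_i+2v_i)\ge f_{i+1}\ge f_i-d_i$. This gives $R(x_i,2v_i)\ge d_i$, and (3.4) follows.

For (3.5), let $0<X\le d_i$ and put

$$\chi(t)=f\big(x_i+t(X/d_i)v_i\big)-f_i,\qquad0\le t\le1.$$

Then $|\chi|\le f_i-f_{i+1}$ and $\chi'(0)=-X$. By (3.3), $|\chi^{(6)}|\le M\sigma^{-30}X^6$. Inequality (1.5) gives

$$X\le C\big(f_i-f_{i+1}+\sigma^{-30}X^6\big).$$

The choice $X=\min\{d_i,(2C)^{-1/5}\sigma^6\}$ yields $f_i-f_{i+1}\ge X/(2C)$, which is (3.5).

For Theorem 4.1 we use the same function and change the definition of a predecessor. We allow any $\lambda\in(0,1)$ and replace (4.6) by

$$1\le w\le3,\qquad\zeta:=\tau-2-w\in[-1,1],\qquad\rho_3:=\nabla f(\hat z)^T(\hat z-z)=0.$$

By strict convexity, the last condition says that $\lambda$ is the exact stepsize from $z$.

As before, assume $x>0>\hat x$. Then $f_x(\hat z)\sim-a$ and $f_y(\hat z)\sim\sqrt y\,a$, so (4.9) gives

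$$\rho_3=as\big(2-w+o(1)\big).$$

Consider the box $(\xi,\zeta,w)\in[0,1]\times[-1,1]\times[1,3]$, on which $2\le\tau\le6$. The functions $\rho_1,\rho_2,\rho_3$ have opposite signs on the two faces corresponding to $\xi,\zeta,w$, respectively. The Poincaré–Miranda theorem again provides a predecessor for every $\hat z\in\Omega$ with $\hat y\le\bar y$.

The new predecessor relation is closed on compact subsets of $\Omega\times\Omega$, and $1\le w\le3$, $2\le\tau\le6$ along it. The argument of Section 4.3 therefore applies and gives (4.1). □
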